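\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\fisher}{\mathrm{FI}}
\newcommand{\CL}{C_{\mathrm{LSI},x}}
\newcommand{\KLin}{\mathfrak{KL}}
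\newcommand{\KLint}{\widetilde{\mathfrak{KL}}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\alg}{\texttt{F$^2$BMLD}}

\title{A Short Convergence Proof for Bilevel Mean-Field Langevin Dynamics in Nonparametric Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Nitanda, Gretton and Suzuki (2025) bound the optimization error of \alg, a particle algorithm that trains two-layer networks for two-stage least squares. We give a short proof of their convergence theorem. As a function of the network output, the penalized bilevel objective is a difference of two smooth convex conjugates, and this fact replaces the whole stability analysis of the inner problems. The resulting bound is also sharper. Its contraction rate is bounded below uniformly in the penalty parameter, and the error term caused by non-convexity vanishes when the slack parameter $\fc$ is small. For large $\fc$, the printed form of that term is false because of a dropped factor. We give a counterexample, and we prove the theorem for every $\fc$ with the factor restored.
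\end{abstract}

\section{Introduction}
An instrument $W$ makes it possible to learn how a treatment $A$ affects an outcome $Y$ when both depend on a hidden variable. In \emph{nonparametric instrumental variable regression} (NPIV), one looks for a function $h_\circ$ with
\[
Y=h_\circ(A)+U,\qquad \E[U\mid W]=0 .
\]
Two-stage least squares (2SLS) regresses a candidate $h(A)$ on $W$, and then adjusts $h$ so that this regression predicts $Y$. If both stages use wide two-layer networks, 2SLS becomes a bilevel optimization problem over the distributions of the neurons.

\citet{source} introduced an algorithm for a penalized form of this problem, \emph{fully first-order bilevel mean-field Langevin dynamics} (\alg). Their main result, Theorem~5.12, bounds its optimality gap for finitely many particles and a positive step size. The difficulty is that the outer objective contains the solutions of two inner problems and is not convex. Their proof tracks these solutions as probability measures, in relative entropy, total variation and Wasserstein distance, and passes through thirteen auxiliary statements.\footnote{Lemmas 5.6, 5.8, 9.2--9.4, 10.1, 10.5 and Propositions 5.9, 5.10, 9.5, 10.2--10.4, in the version of November 2025. None of them is assumed here.}

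We work with the \emph{output} $f$ of the outer network, which lies in a Hilbert space. Both inner value functions contain the term $\frac\lambda2\|f\|^2$, and it cancels in the penalty. What remains is a difference of conjugates of strongly convex functionals, so it has a Lipschitz gradient. After this step the argument makes no further use of the bilevel structure.

\vspace{2mm}
The paper makes three contributions.
\begin{enumerate}
\item We prove the convergence bound from one statement about the bilevel problem (Proposition~\ref{prop:smooth}), one functional inequality (Proposition~\ref{prop:lsi}), and three known entropy estimates, whose short proofs are included.
\item The bound (Theorem~\ref{thm:main}) has explicit constants. It has no non-convexity term when $R\fc\le1$, where $R$ bounds the neurons and $\fc$ is the slack parameter of \citet{source}. Its contraction rate does not tend to zero as the penalty parameter $\lambda$ grows.
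\item We correct the last term of the printed theorem. It reads $\fc^2\CL$, where $\CL$ is a log-Sobolev constant, whereas the original argument leads to $\sigma_2\fc^2$, where $\sigma_2$ is the outer noise level. We prove the printed form when $R\fc\le 1$ and the corrected form for every $\fc$ (Corollary~\ref{cor:source}). The printed form fails in general (Proposition~\ref{prop:counter}). Remark~\ref{rem:printed} explains this and two smaller differences from the printed statement.
\end{enumerate}

\paragraph{Structure of the paper:}
Section~\ref{sec:2sls} describes the problem and the algorithm, and Section~\ref{sec:mfld} collects the entropy estimates. Section~\ref{sec:bilevel} treats the bilevel objective. Section~\ref{sec:convergence} states the convergence results, and Section~\ref{sec:conclusion} lists open questions. The main proofs are in Section~\ref{sec:proofs}, and the counterexample is in Appendix~\ref{sec:additional}.

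\subsection{Related work}
\textbf{NPIV and 2SLS:}
Nonparametric 2SLS with fixed features goes back to \citet{newey}, and \citet{xu} replaced the fixed features by trained networks. The mean-field formulation, the algorithm and the theorem studied here are due to \citet{source}. We keep the outline of their argument, in which a defective log-Sobolev inequality is combined with a one-step interpolation. We know of no other proof of their theorem.

\vspace{1em}\noindent
\textbf{Mean field Langevin dynamics:}
\citet{crw} proved a defective log-Sobolev inequality for convex objectives by conditioning on all particles but one. \citet{suzuki} added time discretization, using the interpolation of \citet{vempala} and a second moment bound that we also use. \citet{nitanda} worked with the exact conditional laws of the Gibbs measure, and the first half of our proof of Proposition~\ref{prop:lsi} is a version of their defective entropy sandwich. \citet{monmarche24} showed that the entropy can absorb a small concave part, also for energies that factor through a Hilbert space. His smallness condition involves the log-Sobolev constant, which ours must not. The estimate that avoids it, Lemma~\ref{lem:chain}(ii), is a case of Corollary~3 of \citet{wang} up to constants, and we use his conditional approximation to prove it. \citet{wang} and \citet{monmarche26} derive particle inequalities from mean-field ones well beyond the perturbative regime. We do not need those results.

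\vspace{1em}\noindent
\textbf{Bilevel optimization:}
The penalty formulation follows \citet{shen} and \citet{kwon}. In Euclidean space it is known that the penalized and unpenalized inner solutions are $O(1/\lambda)$ apart \citep{kwon}, and Proposition~\ref{prop:smooth}(iii) is the analogue of this fact. That strong convexity, in particular of the entropy, makes a conjugate smooth is classical \citep{nesterov}. Our step is to apply this duality to the penalized 2SLS objective in the output variable.

\subsection{Notations}
Let $\rho$ be the population or empirical law of the data $(\ba,\bw,\by)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, and $|\cdot|$ for the Euclidean norm. Set $\kl(\mu,\nu)=\int\log\frac{\dd\mu}{\dd\nu}\dd\mu$ and $\fisher(\mu,\nu)=\int|\nabla\log\frac{\dd\mu}{\dd\nu}|^2\dd\mu$. The measure $\nu$ satisfies a log-Sobolev inequality (LSI) with constant $C$ if $\fisher(\cdot,\nu)\ge2C\,\kl(\cdot,\nu)$. If $X=(x^1,\dots,x^N)$ has law $m$, then $m_i$ denotes the conditional law of $x^i$ given all the other particles. We use Pinsker's inequality in the form
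\begin{equation}\label{eq:pinsker}
\Big(\int h\,\dd(\mu-\mu')\Big)^2\le 2R^2\,\kl(\mu,\mu')\qquad\text{if }|h|\le R .
\end{equation}

\section{Mean Field Two-stage Least Squares (2SLS)}\label{sec:2sls}
This section recalls the setting of \citet{source}. The two networks have neurons $\Psi_\ba(x)$, $x\in\R^{d_x}$, and $\Psi_\bw(z)$, $z\in\R^{d_z}$. Their outputs
\[
f_{\mu_x}(\ba)=\int\Psi_\ba\,\dd\mu_x,\qquad g_{\mu_z}(\bw)=\int\Psi_\bw\,\dd\mu_z
\]
are regarded as elements of $L^2(\rho)$. For particle configurations $X$ and $Z$, we write $f_X$ and $g_Z$ for the outputs of their empirical measures.

\begin{ass}[Bounded target]\label{ass:target}
$|\by|\le M$ holds $\rho$-almost surely.
\end{ass}
\begin{ass}[Bounded and smooth neurons]\label{ass:network}
For all $\ba$ and $\bw$, the functions $|\Psi_\ba|$, $|\Psi_\bw|$, $|\nabla\Psi_\ba|$ and $|\nabla\Psi_\bw|$ are at most $R$, and $\nabla\Psi_\ba$ is $R$-Lipschitz.
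\end{ass}
The Lipschitz condition is used, but not displayed, in \citet{source}; see Remark~\ref{rem:printed}.

\paragraph{The penalized problem}
Fix $\lambda,\sigma_1,\sigma_2,\zeta_1,\zeta_2>0$. Up to additive constants, the $\ell_2$ and entropic regularizers of each stage combine into a relative entropy with respect to $\nu_z=\calN(0,\frac{\sigma_1}{\zeta_1}\Id)$ or $\nu_x=\calN(0,\frac{\sigma_2}{\zeta_2}\Id)$. The stage I objective and the stage II loss are
\[
\scrF_1(f,\mu_z)=\tfrac12\|g_{\mu_z}-f\|^2+\sigma_1\kl(\mu_z,\nu_z),\qquad U_2(\mu_z)=\tfrac12\|g_{\mu_z}-\by\|^2 .
\]
For $f\in L^2(\rho)$ put
\begin{equation}\label{eq:G}
G(f)=\min_{\mu_z}\big\{U_2(\mu_z)+\lambda\scrF_1(f,\mu_z)\big\}-\lambda\min_{\mu_z}\scrF_1(f,\mu_z).
\end{equation}
Call the first minimizer $\tilde\mu_z^\ast(f)$ and the second $\mu_z^\ast(f)$, and call their outputs $\tilde g(f)$ and $g(f)$. The outer objective is
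\[
\scrL_\lambda(\mu_x)=G(f_{\mu_x})+\sigma_2\kl(\mu_x,\nu_x).
\]
Let $\mu_\ast$ be any global minimizer of $\scrL_\lambda$, and let $f_\ast=f_{\mu_\ast}$. All these minima are attained, since relative entropy has weakly compact sublevel sets and the outputs depend continuously on the measures. The two inner minimizers are unique by strict convexity.

\paragraph{The algorithm}
The particles $X_0=(x_0^1,\dots,x_0^{N_x})$ are drawn independently from a law $\mu_{x,0}$ with finite entropy and finite second moment $\fm=\E_{\mu_{x,0}}|x|^2$. At step $s$, two inner loops return configurations $Z_s$ and $\tilde Z_s$ of $N_z$ particles each, and \alg{} sets
\begin{equation}\label{eq:update}
X_{s+1}=X_s-\gamma b_s+\sqrt{2\sigma_2\gamma}\,\xi_s,\qquad
b_s^i=\zeta_2x_s^i+\langle u_s,\nabla\Psi(x_s^i)\rangle,\qquad
u_s=\lambda(g_{Z_s}-g_{\tilde Z_s}).
\end{equation}
Here $\xi_s$ is a fresh standard Gaussian vector, and $\langle u,\nabla\Psi(x)\rangle$ stands for $\E_\rho[u\,\nabla\Psi_\ba(x)]$, a vector of length at most $R\|u\|$.

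As in the original theorem, the inner loops enter only through two numbers $\KLin$ and $\KLint$ such that, for all $s$,
\[
\kl\big(\mathrm{Law}(Z_s\mid X_s),\,\mu_z^\ast(f_{X_s})^{\otimes N_z}\big)\le\KLin,\qquad
\kl\big(\mathrm{Law}(\tilde Z_s\mid X_s),\,\tilde\mu_z^\ast(f_{X_s})^{\otimes N_z}\big)\le\KLint .
\]
Any such numbers will do. The quantity to be bounded is $\calH(s)=H(\mathrm{Law}(X_s))$, where
\begin{equation}\label{eq:H}
H(m)=\E_{X\sim m}G(f_X)+\frac{\sigma_2}{N_x}\kl(m,\nu_x^{\otimes N_x})-\scrL_\lambda(\mu_\ast).
\end{equation}
The additive constants dropped above cancel in this difference.

\section{Entropy Estimates for Mean Field Langevin Dynamics}\label{sec:mfld}
We need three known facts, none of which involves the bilevel problem. The first is Miclo's perturbation lemma \citep[Lemma 2.1]{bardet}.

\begin{lem}[Lipschitz perturbation]\label{lem:miclo}
If $v:\R^d\to\R$ is $B$-Lipschitz, then the law proportional to $\exp(-(\frac\zeta2|x|^2+v(x))/\sigma)$ satisfies an LSI with constant $\frac{\zeta}{2\sigma}\exp(-\frac{4B^2}{\zeta\sigma}\sqrt{2d/\pi})$.
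\end{lem}
\begin{proof}
Convolve $v$ with $\calN(0,r^2\Id)$, where $r=2B\sqrt{2/\pi}/\zeta$. The result has Hessian at least $-\frac\zeta2\Id$ and differs from $v$ by at most $Br\sqrt d$. The Bakry--\'Emery and Holley--Stroock criteria give the claim.
\end{proof}

The second is the interpolation inequality of \citet{vempala}, in the form for random drifts used by \citet{bala}.

\begin{lem}[One Langevin step]\label{lem:step}
Let $\Pi\propto e^{-V/\sigma}$ be a probability measure with $\nabla V$ Lipschitz. Let $(X,b)$ be square integrable with $\kl(\mathrm{Law}(X),\Pi)<\infty$, and let $(W_t)$ be an independent Brownian motion. Let $p_t$ be the law of $\hat X_t=X-tb+\sqrt{2\sigma}W_t$. Then $\kl(p_t,\Pi)$ is continuous at $t=0$, and for $t>0$
\[
\sigma\frac{\dd}{\dd t}\kl(p_t,\Pi)\le-\frac{3\sigma^2}{4}\fisher(p_t,\Pi)+\E|\nabla V(\hat X_t)-b|^2 .
\]
\end{lem}
\begin{proof}
The Gaussian convolution $p_t$ solves $\partial_tp_t=\sigma\Delta p_t+\nabla\cdot(p_t\,\E[b\mid\hat X_t=\cdot\,])$. After an integration by parts, the left side equals
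\[
-\sigma^2\fisher(p_t,\Pi)+\sigma\,\E\big[(\nabla V(\hat X_t)-b)\cdot\nabla\log\tfrac{p_t}{\Pi}(\hat X_t)\big],
\]
and Young's inequality applies. At $t=0$, relative entropy is lower semicontinuous and $\E V(\hat X_t)$ is continuous. For the other direction, the differential entropy $\mathsf h$ satisfies
\[
\mathsf h(X)-\mathsf h(\hat X_t)=\mathsf h(X\mid\hat X_t)-\mathsf h(\hat X_t\mid X)\le\mathsf h(\hat X_t-X)-\mathsf h(\sqrt{2\sigma}W_t)\le\frac{t\,\E|b|^2}{4\sigma},
\]
since Gaussians maximize entropy for a given second moment.
\end{proof}

The third consists of two consequences of the chain rule. Part (i) is Han's inequality, and part (ii) follows \citet{wang}.

\begin{lem}[Chain rule estimates]\label{lem:chain}
Let $(x^1,\dots,x^N)\sim m$, let $\mu$ be a probability measure, and put $K=\frac1N\kl(m,\mu^{\otimes N})$. Then, for $|h|\le R$,
\[
\text{\upshape(i)}\ \ K\le\frac1N\sum_i\E\,\kl(m_i,\mu),\qquad
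\text{\upshape(ii)}\ \ \E\Big(\frac1N\sum_ih(x^i)-\int h\,\dd\mu\Big)^2\le R^2\min\Big\{4,\ 3K+\frac3N\Big\}.
\]
\end{lem}
\begin{proof}
Let $q_i$ be the conditional law of $x^i$ given $x^1,\dots,x^{i-1}$, so that $K=\frac1N\sum_i\E\,\kl(q_i,\mu)$. Since $q_i=\E[m_i\mid x^1,\dots,x^{i-1}]$, convexity gives (i). For (ii), the bound $4R^2$ is trivial. Split the difference as
\[
\frac1N\sum_i\Big(h(x^i)-\int h\,\dd q_i\Big)+\frac1N\sum_i\int h\,\dd(q_i-\mu).
\]
The first part is an average of martingale differences, so its second moment is at most $R^2/N$. By Jensen's inequality and Eq.~\eqref{eq:pinsker}, the second part has second moment at most $2R^2K$. Now use $(\alpha+\beta)^2\le3\alpha^2+\frac32\beta^2$.
\end{proof}

\section{The Bilevel Objective in Output Space}\label{sec:bilevel}
For $\tau\in\{0,1/\lambda\}$ define
\[
Q_\tau(\mu_z)=\tfrac12\|g_{\mu_z}\|^2+\sigma_1\kl(\mu_z,\nu_z)+\tau U_2(\mu_z),\qquad
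Q_\tau^\star(f)=\max_{\mu_z}\big\{\langle f,g_{\mu_z}\rangle-Q_\tau(\mu_z)\big\}.
\]
Expanding the square in $\scrF_1$ gives $\min_{\mu_z}\{\scrF_1(f,\mu_z)+\tau U_2(\mu_z)\}=\frac12\|f\|^2-Q_\tau^\star(f)$. The quadratic terms cancel in Eq.~\eqref{eq:G}, leaving
\begin{equation}\label{eq:dc}
G=\lambda\big(Q_0^\star-Q_{1/\lambda}^\star\big).
\end{equation}
Each $Q_\tau$ is strongly convex with respect to the output, so each conjugate is smooth. This yields everything we need to know about the bilevel problem. Put
\[
\kappa=\frac{R^2}{R^2+\sigma_1},\qquad L=\lambda\kappa\le\min\Big\{\lambda,\frac{\lambda R^2}{\sigma_1}\Big\}.
\]

\begin{prop}[Smoothness of $G$]\label{prop:smooth}
Under Assumptions~\ref{ass:target} and~\ref{ass:network}, $G$ is differentiable on $L^2(\rho)$ with $\nabla G(f)=\lambda(g(f)-\tilde g(f))$. For all $f$ and $f'$,
\begin{enumerate}
\item[\upshape(i)] $|G(f')-G(f)-\langle\nabla G(f),f'-f\rangle|\le\frac L2\|f'-f\|^2$;
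\item[\upshape(ii)] $\|\nabla G(f')-\nabla G(f)\|\le2L\|f'-f\|$;
\item[\upshape(iii)] $\|\nabla G(f)\|\le\min\{2\lambda R,\,R+M\}$.
\end{enumerate}
\end{prop}
Section~\ref{sec:proof_smooth} contains the proof. In particular, $u_s$ in Eq.~\eqref{eq:update} is an estimate of $\nabla G(f_{X_s})$. So \alg{} is the Langevin algorithm, with inexact gradients, for
\begin{equation}\label{eq:V}
V(X)=N_xG(f_X)+\frac{\zeta_2}2|X|^2,\qquad \nabla_iV(X)=\zeta_2x^i+\langle\nabla G(f_X),\nabla\Psi(x^i)\rangle .
\end{equation}
The gradient of $V$ is Lipschitz. From now on $\Pi\propto e^{-V/\sigma_2}$, so that $H(m)$ equals $\frac{\sigma_2}{N_x}\kl(m,\Pi)$ plus a constant.

\section{Convergence of \texorpdfstring{\alg}{F2BMLD}}\label{sec:convergence}
\subsection{Convergence of the outer loop}
Fix any $C$ with
\begin{equation}\label{eq:C}
0<C\le\frac{\zeta_2}{2\sigma_2}\exp\Big(-\frac{4B^2}{\zeta_2\sigma_2}\sqrt{2d_x/\pi}\Big),\qquad B=R\min\{2\lambda R,\,R+M\}.
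\end{equation}
By Proposition~\ref{prop:smooth}(iii), $N_xG(f_X)$ is $B$-Lipschitz in each particle. Hence, by Lemma~\ref{lem:miclo}, every conditional law $\Pi_i$ satisfies an LSI with constant $C$. The cost of non-convexity is
\[
\fb=\begin{cases}0&\text{if }4LR^2\le\sigma_2,\\ 2LR^2&\text{otherwise.}\end{cases}
\]

\begin{prop}[Defective log-Sobolev inequality]\label{prop:lsi}
Under Assumptions~\ref{ass:target} and~\ref{ass:network}, every law $m$ with $H(m)<\infty$ satisfies
\[
H(m)\le\frac{3\sigma_2}{2CN_x}\fisher(m,\Pi)+\frac{14LR^2}{N_x}+\fb .
\]
\end{prop}
This is proved in Section~\ref{sec:proof_lsi}. To state the main result, we measure the errors of the inner loops and of the time step by
\[
\fe=\min\Big\{1,\frac{\KLin}{N_z}\Big\}+\min\Big\{1,\frac{\KLint}{N_z}\Big\}+\frac2{N_z},\qquad
\delta_\gamma=\gamma^2(2\zeta_2^2\fm+16\lambda^2R^4)+6\gamma\sigma_2d_x .
\]

\begin{theorem}[Convergence bound]\label{thm:main}
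Let Assumptions~\ref{ass:target} and~\ref{ass:network} hold, let $C$ satisfy Eq.~\eqref{eq:C}, and let $\gamma\le\zeta_2^{-1}$. For every $S\ge1$,
\[
\calH(S)\le e^{-\sigma_2C\gamma S/2}\,\calH(0)+\frac{14LR^2}{N_x}+\frac{32\lambda^2R^4\,\fe}{\sigma_2C}+\frac{4(\zeta_2+4\lambda R^2)^2\,\delta_\gamma}{\sigma_2C}+\fb .
\]
\end{theorem}
See Section~\ref{sec:proof_main} for the proof. The five terms come from the initialization, the finite width, the inner loops, the time step and the non-convexity, in that order.

\subsection{Comparison with the original bound}
\citet{source} use the constant
\begin{equation}\label{eq:CL}
\CL=\frac{\zeta_2}{2\sigma_2}\exp\Big(-\frac{16\lambda^2R^2}{\zeta_2\sigma_2}\sqrt{2d_x/\pi}\Big).
\end{equation}
It satisfies Eq.~\eqref{eq:C} if $R\le1$ or if $\lambda\ge(R+M)/2$. In the remaining case we read $R^4$ for $R^2$ in Eq.~\eqref{eq:CL}, and then Eq.~\eqref{eq:C} holds again.

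\begin{cor}[Theorem 5.12 of \citealp{source}, corrected]\label{cor:source}
Let Assumptions~\ref{ass:target} and~\ref{ass:network} hold, let $\gamma\le\zeta_2^{-1}$, and let $\fc>0$ satisfy $\sigma_1\sigma_2\fc\ge4R^3\lambda$. For every $S\ge1$,
\begin{align*}
\calH(S)-e^{-\sigma_2\CL S\gamma/4}\,\calH(0)
&\lesssim\frac{\lambda R^2(\frac R{\sigma_1}+1)}{N_x}
+\frac{\lambda^2R^4}{\sigma_2\CL}\Bigg(\sqrt{\frac{\KLin}{N_z}}+\sqrt{\frac{\KLint}{N_z}}+\frac1{N_z}\Bigg)\\
&\hspace{-6em}+\frac{\lambda^2R^4+\zeta_2^2+\frac{\lambda^2R^6}{\sigma_1}}{\sigma_2\CL}\Big(\gamma^2(\zeta_2^2\fm+\lambda^2R^2)+\gamma\sigma_2d_x\Big)
+\sigma_2\fc^2\,\mathbf 1\{R\fc>1\}.
\end{align*}
The implied constant is an absolute multiple of $\max\{1,R^2\}$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main} with $C=\CL/2$, and use $L\le\lambda$ and $\min\{1,t\}\le\sqrt t$. For the last term, $4LR^2\le4\lambda R^4/\sigma_1\le R\fc\,\sigma_2$. So $\fb=0$ if $R\fc\le1$, and otherwise $\fb\le R\fc\,\sigma_2/2\le R^2\fc^2\sigma_2/2$.
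\end{proof}

\begin{rem}[Differences from the printed statement]\label{rem:printed}
The first four terms are those of \citet{source}, who treat $R$ as a universal constant. There are three differences. In each, we keep at least what the original argument supports.
\begin{enumerate}
\item \emph{The last term} is printed as $\fc^2\CL$. When $R\fc\le1$, our last term is zero and the printed bound follows. This covers the regime of their complexity estimate (Remark~5.14 there), in which $\fc$ is the target accuracy. For general $\fc$ the printed term is false, by Proposition~\ref{prop:counter}. The slip is at the end of their Section~9.2.4. The final display there must be multiplied by $\sigma_2/\CL$ to give their Proposition~5.10, and this turns $\fc^2\CL/8$ into $\sigma_2\fc^2/8$.
\item \emph{Lipschitz continuity of $\nabla\Psi_\ba$} is missing from the displayed conditions of their smoothness assumption. Their Lemma~10.5, on which their discretization estimate rests, requires it. We too use it only for the time step, and we make no claim without it.
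\item \emph{The power of $R$} in Eq.~\eqref{eq:CL}. Their Lemma~5.6 is an application of Lemma~\ref{lem:miclo} to a drift bounded by $2\lambda R^2$, which gives $R^4$. We recover the printed value except when both $R>1$ and $\lambda<(R+M)/2$.
\end{enumerate}
\end{rem}

\begin{rem}[Convergence of the network output]
Let $4LR^2\le\sigma_2$ and $K=N_x^{-1}\kl(\mathrm{Law}(X_S),\mu_\ast^{\otimes N_x})$. Eq.~\eqref{eq:lower} below and Lemma~\ref{lem:chain}(ii) give $\frac58(K+N_x^{-1})\le\calH(S)/\sigma_2+N_x^{-1}$. A second use of Lemma~\ref{lem:chain}(ii) shows that, for every $\ba$,
\[
\E\big(f_{X_S}(\ba)-f_\ast(\ba)\big)^2\le5R^2\Big(\frac{\calH(S)}{\sigma_2}+\frac1{N_x}\Big).
\]
In this regime any accuracy can therefore be reached with $\lambda,\sigma_1,\sigma_2$ held fixed.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
In the output variable, the penalized 2SLS objective is a smooth function on a Hilbert space. The convergence of \alg{} then follows from the chain rule for entropy and the usual analysis of one Langevin step.

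Two questions remain. (i) The gradient of $G$ is bounded uniformly in $\lambda$, but our smoothness constant $L$ is not. A uniform bound on $L$ would let $\lambda$ grow at fixed noise levels while $\fb$ stays zero. (ii) Our counterexample starts at a symmetric critical point. We do not know which conditions on the data rule out non-global local minima at low noise.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:smooth}}\label{sec:proof_smooth}
Let $\mu,\mu'$ have finite relative entropy with respect to $\nu_z$, and put $\mu_t=t\mu+(1-t)\mu'$. By Eq.~\eqref{eq:pinsker},
\begin{align*}
t\,\kl(\mu,\nu_z)+(1-t)\kl(\mu',\nu_z)-\kl(\mu_t,\nu_z)
&=t\,\kl(\mu,\mu_t)+(1-t)\kl(\mu',\mu_t)\\
&\ge\frac{t(1-t)}{2R^2}\|g_\mu-g_{\mu'}\|^2 .
\end{align*}
The corresponding gap for $\frac12\|g_\mu\|^2$ is $\frac{t(1-t)}2\|g_\mu-g_{\mu'}\|^2$, and $U_2$ is convex. Therefore
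\[
tQ_\tau(\mu)+(1-t)Q_\tau(\mu')-Q_\tau(\mu_t)\ge\frac{t(1-t)}{2\kappa}\|g_\mu-g_{\mu'}\|^2 .
\]
Take for $\mu'$ the maximizer in $Q_\tau^\star(f)$, and call its output $g_\tau(f)$. Thus $g_0=g$ and $g_{1/\lambda}=\tilde g$. Using $\langle f,g_{\mu_t}\rangle-Q_\tau(\mu_t)\le Q_\tau^\star(f)$, dividing by $t$ and letting $t\to0$, we find that for all $\mu$
\begin{equation}\label{eq:growth}
\langle f,g_\mu\rangle-Q_\tau(\mu)\le Q_\tau^\star(f)-\frac1{2\kappa}\|g_\mu-g_\tau(f)\|^2 .
\end{equation}

(i) Add $\langle f'-f,g_\mu\rangle$ to both sides of Eq.~\eqref{eq:growth} and maximize over $\mu$. This gives the upper bound in
\[
0\le Q_\tau^\star(f')-Q_\tau^\star(f)-\langle g_\tau(f),f'-f\rangle\le\frac\kappa2\|f'-f\|^2 .
\]
The lower bound holds because $\mu'$ is a candidate in $Q_\tau^\star(f')$. Now Eq.~\eqref{eq:dc} gives (i) and the formula for $\nabla G$.

(ii) Apply Eq.~\eqref{eq:growth} at $f$ to the maximizer for $f'$, and at $f'$ to the maximizer for $f$. The sum reads $\|g_\tau(f')-g_\tau(f)\|^2\le\kappa\langle f'-f,g_\tau(f')-g_\tau(f)\rangle$. So $g$ and $\tilde g$ are $\kappa$-Lipschitz.

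(iii) The bound $2\lambda R$ is immediate. Apply Eq.~\eqref{eq:growth} with $\tau=0$ to $\tilde\mu_z^\ast(f)$, and with $\tau=1/\lambda$ to $\mu_z^\ast(f)$. The sum reads
\[
\frac\lambda\kappa\|g(f)-\tilde g(f)\|^2\le U_2(\mu_z^\ast(f))-U_2(\tilde\mu_z^\ast(f))\le(R+M)\|g(f)-\tilde g(f)\| .
\]
Since $\kappa\le1$, this gives $\|\nabla G(f)\|\le R+M$. \qed

\subsection{Proof of Proposition~\ref{prop:lsi}}\label{sec:proof_lsi}
Write $N,\sigma$ for $N_x,\sigma_2$. Let $X\sim m$ and put
\[
J=\frac{\sigma\,\fisher(m,\Pi)}{2CN},\qquad D=\E\|f_X-f_\ast\|^2,\qquad K=\frac1N\kl(m,\mu_\ast^{\otimes N}).
\]
Let $X^{[i]}$ be $X$ with its $i$-th particle replaced by an independent sample from $\mu_\ast$. We use $\fisher(m,\Pi)=\sum_i\E\,\fisher(m_i,\Pi_i)$, the LSI for $\Pi_i$, and $\kl(\mu_\ast,\Pi_i)\ge0$ to obtain
\begin{align*}
J&\ge\frac\sigma N\sum_i\E\big[\kl(m_i,\Pi_i)-\kl(\mu_\ast,\Pi_i)\big]\\
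&=\sum_i\E\big[G(f_X)-G(f_{X^{[i]}})\big]+\frac\sigma N\sum_i\E\,\kl(m_i,\nu_x)-\sigma\kl(\mu_\ast,\nu_x).
\end{align*}
The equality holds because $\Pi_i(\dd x^i)\propto e^{-NG(f_X)/\sigma}\nu_x(\dd x^i)$ and the normalizing constant cancels. We have $\|f_X-f_{X^{[i]}}\|\le2R/N$ and $\sum_i\E[f_X-f_{X^{[i]}}\mid X]=f_X-f_\ast$. Two uses of Proposition~\ref{prop:smooth}(i) therefore bound the first sum from below by
\[
\E\langle\nabla G(f_X),f_X-f_\ast\rangle-\frac{2LR^2}N\ \ge\ \E G(f_X)-G(f_\ast)-\frac{LD}2-\frac{2LR^2}N .
\]
Lemma~\ref{lem:chain}(i) handles the second sum, and we get
\begin{equation}\label{eq:upper}
H(m)\le J+\frac{LD}2+\frac{2LR^2}N .
\end{equation}
Since $D\le4R^2$, this proves the proposition when $4LR^2>\sigma$.

Now let $4LR^2\le\sigma$. Compare $\mu_\ast$ with $(1-t)\mu_\ast+t\mu$, use convexity of $\kl$, and let $t\to0$. This shows that $\mu_\ast$ minimizes $\langle\nabla G(f_\ast),f_\mu\rangle+\sigma\kl(\mu,\nu_x)$ over $\mu$. Hence $\mu_\ast(\dd x)\propto e^{-\langle\nabla G(f_\ast),\Psi(x)\rangle/\sigma}\nu_x(\dd x)$. Changing the reference measure in Eq.~\eqref{eq:H} from $\nu_x$ to $\mu_\ast$ gives
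\begin{equation}\label{eq:lower}
H(m)=\sigma K+\E\big[G(f_X)-G(f_\ast)-\langle\nabla G(f_\ast),f_X-f_\ast\rangle\big]\ge\sigma K-\frac{LD}2 .
\end{equation}
By Lemma~\ref{lem:chain}(ii), integrated over $\rho$, we have $D\le3R^2(K+1/N)$. Three times Eq.~\eqref{eq:upper} minus twice Eq.~\eqref{eq:lower} then yields
\[
H(m)\le3J+\frac{5LD}2-2\sigma K+\frac{6LR^2}N\le3J+\Big(\frac{15}2LR^2-2\sigma\Big)K+\frac{14LR^2}N .
\]
The coefficient of $K$ is negative, so that term can be dropped. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}
Write $N,\sigma,\zeta,d$ for $N_x,\sigma_2,\zeta_2,d_x$. For a random configuration $X$, put $\rms{X}^2=\frac1N\sum_i\E|x^i|^2$. Fix $s$, and let $\hat X_t=X_s-tb_s+\sqrt{2\sigma}W_t$ for $0\le t\le\gamma$. Its law $p_t$ runs from $\mathrm{Law}(X_s)$ to $\mathrm{Law}(X_{s+1})$.

\paragraph{Length of a step.}
We have $\|u_s\|\le2\lambda R$, so $b_s=\zeta X_s+v_s$ with $|v_s^i|\le2\lambda R^2$. Since $\gamma\zeta\le1$, the point $X_s-\gamma b_s$ is a convex combination of $X_s$ and $-v_s/\zeta$. Thus
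\[
\rms{X_{s+1}}^2\le(1-\gamma\zeta)\rms{X_s}^2+\gamma\zeta\Big(\frac{4\lambda^2R^4}{\zeta^2}+\frac{2\sigma d}\zeta\Big).
\]
By induction, $\zeta^2\rms{X_s}^2\le\zeta^2\fm+4\lambda^2R^4+2\zeta\sigma d$ for all $s$. It follows that
\[
\rms{\hat X_t-X_s}^2\le\gamma^2\big(2\zeta^2\rms{X_s}^2+8\lambda^2R^4\big)+2\gamma\sigma d\le\delta_\gamma .
\]

\paragraph{Error of the gradient.}
Apply Lemma~\ref{lem:chain}(ii) to $Z_s$ and $\tilde Z_s$, conditionally on $X_s$ and with $h=\Psi_\bw$. Integrating over $\rho$ gives
\begin{equation}\label{eq:inner}
\E\|u_s-\nabla G(f_{X_s})\|^2\le8\lambda^2R^2\fe .
\end{equation}
By Eq.~\eqref{eq:update} and Eq.~\eqref{eq:V},
\[
\nabla_iV(\hat X_t)-b_s^i=\zeta(\hat x_t^i-x_s^i)+\langle u_s,\nabla\Psi(\hat x_t^i)-\nabla\Psi(x_s^i)\rangle+\langle\nabla G(f_{\hat X_t})-u_s,\nabla\Psi(\hat x_t^i)\rangle .
\]
The first two terms have total length at most $(\zeta+2\lambda R^2)|\hat x_t^i-x_s^i|$. By Proposition~\ref{prop:smooth}(ii), the third has length at most $\frac{2LR^2}N\sum_j|\hat x_t^j-x_s^j|+R\|\nabla G(f_{X_s})-u_s\|$. As $L\le\lambda$,
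\[
\rms{\nabla V(\hat X_t)-b_s}^2\le\eta:=2(\zeta+4\lambda R^2)^2\delta_\gamma+16\lambda^2R^4\fe .
\]

\paragraph{Descent.}
Lemma~\ref{lem:step} and Proposition~\ref{prop:lsi} give
\[
\frac{\dd}{\dd t}H(p_t)\le-\frac{3\sigma^2}{4N}\fisher(p_t,\Pi)+\eta\le-\frac{\sigma C}2\big(H(p_t)-\Lambda\big),\qquad
\Lambda=\frac{14LR^2}N+\fb+\frac{2\eta}{\sigma C}.
\]
Hence $\calH(s+1)-\Lambda\le e^{-\sigma C\gamma/2}(\calH(s)-\Lambda)$. Iterating, and using $\Lambda\ge0$, we get $\calH(S)\le e^{-\sigma C\gamma S/2}\calH(0)+\Lambda$, which is the claim.\footnote{One may instead define $\calH(s)$ by conditioning the law of $X_s$ on the random seeds of the inner loops and averaging $H$ afterwards. The proof is the same: apply Lemma~\ref{lem:step} and Proposition~\ref{prop:lsi} conditionally, integrate in $t$, and then average.} \qed

\appendix
\section{Additional theoretical results}\label{sec:additional}
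This appendix shows that the last term of the printed bound has to be changed. The proofs above do not depend on it.

The inner loops of \alg{} run $T$ steps of mean-field Langevin dynamics on convex objectives. With step size $\alpha$ and the other parameters fixed, Theorem~1 of \citet{nitanda} allows both $\KLin/N_z$ and $\KLint/N_z$ to be taken of order $N_z^{-1}+\alpha+e^{-c\alpha T}$ for some $c>0$, uniformly in the outer particles. These are the bounds that \citet{source} insert into their theorem. In particular, $\fe$ can be made arbitrarily small.

\begin{prop}[The term $\fc^2\CL$ is too small]\label{prop:counter}
Let $A=W$ be uniform on $\{-1,1\}$, let $Y=\frac12$ and $d_z=1$, and take
\[
\Psi_\ba(x)=\ba\sin x_1,\qquad\Psi_\bw(z)=\tfrac14(1+\cos z+\bw\sin z),\qquad\mu_{x,0}=\calN(0,\Id),
\]
where $x_1$ is the first coordinate of $x$. Assumptions~\ref{ass:target} and~\ref{ass:network} hold with $R=M=1$. There are $\lambda$, $\sigma_1=\zeta_1$, $\sigma_2=\zeta_2$ and $\Delta>0$, all independent of $d_x$, such that for every $d_x$, $S$ and $\gamma\le\zeta_2^{-1}$,
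\[
\liminf_{N_x\to\infty,\ \fe\to0}\calH(S)\ge\Delta .
\]
Consequently, the bound with last term $\fc^2\CL$ cannot hold with an implied constant independent of $d_x$.
\end{prop}
\begin{proof}
Identify $L^2(\rho)$ with $\R^2$ through the orthonormal basis $(1,\ba)$. The outputs $g_{\mu_z}$ with $\kl(\mu_z,\nu_z)<\infty$ form a dense subset of the disc $\mathbb D$ with centre $(\frac14,0)$ and radius $\frac14$. The points $0$ and $\by=(\frac12,0)$ are the ends of a diameter.

\emph{The initial law is not optimal.} As $\sigma_1=\zeta_1\to0$, the value $G(f)$ tends to
\[
G_0(f)=\min_{g\in\mathbb D}\Big\{\frac12\|g-\by\|^2+\frac\lambda2\|g-f\|^2\Big\}-\frac\lambda2\min_{g\in\mathbb D}\|g-f\|^2 .
\]
Let $\mu'=\calN(e_1,\Id)$. Then $\kl(\mu',\nu_x)=\frac12$ and $f_{\mu'}=(0,e^{-1/2}\sin1)$. The projection $p$ of $f_{\mu'}$ onto $\mathbb D$ is not $0$, so $\|p-\by\|<\|\by\|$. Moreover,
\[
G_0(f_{\mu'})\le\tfrac12\|p-\by\|^2,\qquad G_0(0)=\frac{\lambda}{2(1+\lambda)}\|\by\|^2 .
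\]
Choose $\lambda$ large, then $\sigma_1$ small, then $\sigma_2$ small, so that $\Delta:=G(0)-G(f_{\mu'})-\sigma_2/2>0$. These choices do not involve $d_x$. Since $\scrL_\lambda(\mu_\ast)\le\scrL_\lambda(\mu')=G(0)-\Delta$, Proposition~\ref{prop:smooth}(iii) gives
\[
\calH(S)\ge\Delta+\E G(f_{X_S})-G(0)\ge\Delta-2\lambda\,\E\|f_{X_S}\| .
\]

\emph{The output stays near zero.} The symmetry $z\mapsto-z$ shows that $t\mapsto G(t\ba)$ is even, so $\langle\nabla G(0),\ba\rangle=0$. By Proposition~\ref{prop:smooth}(ii) and Eq.~\eqref{eq:inner},
\[
\E|\langle u_s,\nabla\Psi(x_s^i)\rangle|\le\E|\langle u_s,\ba\rangle|\le2L\,\E\|f_{X_s}\|+\lambda\sqrt{8\fe}.
\]
Let $\bar X_s$ follow Eq.~\eqref{eq:update} with $u_s=0$, from the same start and with the same noise. Its particles are independent centred Gaussians, so $\E\|f_{\bar X_s}\|\le N_x^{-1/2}$. Put $r_s=N_x^{-1}\sum_i\E|x_s^i-\bar x_s^i|$. Then $r_0=0$, and
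\[
\E\|f_{X_s}\|\le r_s+N_x^{-1/2},\qquad r_{s+1}\le r_s+\gamma\big(2L(r_s+N_x^{-1/2})+\lambda\sqrt{8\fe}\big).
\]
For fixed $S$ and $\gamma$, it follows that $\E\|f_{X_S}\|\to0$ as $N_x\to\infty$ and $\fe\to0$. This proves the lower bound.

\emph{The printed bound fails.} Take $\fc=4\lambda/(\sigma_1\sigma_2)$. Since $\mu_{x,0}=\nu_x$, we have $\calH(0)\le\E G(f_{X_0})-G(f_\ast)\le4\lambda$. In the printed bound, first let $N_x\to\infty$ and $\fe\to0$, then $S\to\infty$, and then $\gamma\to0$. What remains is $\Delta\lesssim\fc^2\CL$. But $\CL\to0$ as $d_x\to\infty$, while $\Delta$ and $\fc$ are fixed.
\end{proof}

\end{document}
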